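# A Compact Formulation with Integrality Gap $O(\log\log n)$ for the Metric Pickup and Delivery Traveling Salesman Problem with LIFO Loading

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Pickup and Delivery Traveling Salesman Problem with LIFO Loading* (TSPPDL) asks for a shortest route serving $n$ requests with one uncapacitated vehicle that can only unload the most recently loaded item on board. We give a formulation of size $O(n^4)$ whose linear relaxation implies the subtour, precedence, LIFO and hamburger inequalities of Cordeau, Iori, Laporte and Salazar González. For symmetric costs satisfying the triangle inequality, their relaxation, with all their cuts, is shown to have worst-case integrality gap $\Theta(\sqrt n)$. For the same costs, the new relaxation has gap $O(\log\log\min\{n,\rho\})$, where $\rho$ is the ratio of the longest to the shortest nonzero pickup-to-delivery distance. A randomized polynomial-time algorithm attains this bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dependence on $\rho$ is optimal up to a constant factor among all polynomial-time methods, and none achieves a ratio $o(\log\log\log n)$.

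Keywords: traveling salesman problem, pickup and delivery, LIFO, extended formulation, integrality gap.

## 1 Introduction

The *Traveling Salesman Problem with Pickup and Delivery* (TSPPD) is to route one vehicle at least cost so that each of $n$ loads is carried from its origin to its destination. When the cargo space has a single opening and loads cannot be rearranged, the vehicle behaves as a stack and must follow a Last-In First-Out (LIFO) rule. We study the uncapacitated version of the resulting problem, the TSPPDL.

Early exact methods used branch-and-bound (see Carrabs et al. [7]). Cordeau et al. [9] gave the first integer programming models. Their main model imposes the LIFO rule by exponentially many inequalities, and they strengthened it with three new families of cuts. Formulations were later developed for several stacks by Côté et al. [10], Sampaio and Urrutia [22] and Pereira and Urrutia [21], and for several vehicles by Benavent et al. [4]. Cherkesly et al. [8] and Alyasiry et al. [2] treated time windows. These models were assessed by computation. We know of no published worst-case bound for a relaxation of the TSPPDL, nor of a published approximation guarantee for the problem.

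Worst-case results do exist for related problems. Alfandari and Toulouse [1] studied a problem with stacks in which all pickups precede all deliveries. Gupta et al. [16] and Zhao and Xiao [24] studied the capacitated dial-a-ride problem, which has no LIFO rule.

We give an exact formulation of polynomial size whose relaxation implies the main model of [9] and two of its three new families of cuts (Theorem 1). These include the hamburger inequalities, which were separated heuristically in [9]. Our other results concern *metric* instances, whose costs are nonnegative, symmetric and satisfy the triangle inequality. The relaxations of [9] have gap $\Theta(\sqrt n)$, even when combined with one another and with every valid inequality for the TSPPD (Theorem 2). The new relaxation has gap at most
$$43+14\ln\bigl(3+\log_2\min\{n,\rho\}\bigr),$$
where $\rho$ is the ratio of the longest to the shortest nonzero pickup-to-delivery distance (Theorem 3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time method has ratio $\Omega(\log\log\rho)$, and none has ratio $o(\log\log\log n)$ (Theorem 4).

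Several ingredients come from earlier work. The tree representation of routes is due to Li et al. [17], and our model is a hypergraph flow in the style of Martin et al. [19]. The distance between requests used below appears in [1, 16]. Charging backward motion to the excess of a path is an idea of Blum et al. [5], which Friggstad and Swamy [13] combined with a cheap connecting forest. We also use heavy paths [23], a selection of spanning tree edges as in Goemans and Williamson [14], and the replacement of tree edges by sampled components as in Byrka et al. [6]. The hardness proof uses a set system of Lund–Yannakakis type [18], and random graphs without short cycles as in Andrews [3] and Gørtz [15].

Section 2 fixes notation and Section 3 presents the formulation. Section 4 compares it with the inequalities of [9]. The rounding algorithm is analyzed in Section 5, and the hardness result is proved in Section 6.

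## 2 Problem Description

Let $N=\{0,\ldots,2n+1\}$, with pickup nodes $P=\{1,\ldots,n\}$ and delivery nodes $D=\{n+1,\ldots,2n\}$. Write $\bar i=n+i$ for $i\in P$, $\bar 0=2n+1$ and $P_0=P\cup\{0\}$. A *TSPPD route* is a Hamiltonian path from $0$ to $\bar0$ that visits each $i\in P$ before $\bar i$. It is a *route* if, in addition, the pairs $(i,\bar i)$ are properly nested. Arc $(u,v)$ costs $c_{uv}$, with $c_{uu}=0$, and distinct nodes may share a location. The *integrality gap* of a relaxation is the optimal route cost divided by the value of the relaxation.

The *length* of $k\in P_0$ is $\ell_k=c_{k\bar k}$. Thus $\rho$ is the ratio of the largest to the smallest positive $\ell_i$, $i\in P$. We set $\rho=1$ if all these lengths vanish. We write $x(S,S')=\sum_{u\in S,v\in S'}x_{uv}$ and $x(S)=x(S,S)$.

### 2.1 Trees and excess

Consider a finite ordered tree whose root is labelled $0$ and whose other vertices are labelled by requests, possibly with repetitions. Traverse it depth first, writing $k$ on entering a vertex labelled $k$ and $\bar k$ on leaving it. This gives a properly nested walk. Routes correspond to the trees in which every request occurs exactly once [17].

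Let a vertex $\alpha$ have label $k$ and children labelled $j_1,\ldots,j_p$. Its *itinerary* is the sequence
$$k,\ j_1,\ \bar j_1,\ \ldots,\ j_p,\ \bar j_p,\ \bar k.$$
Each *step* of the itinerary is either an arc of the walk or the step $(j,\bar j)$ of a child. Put $\ell_\alpha=\ell_k$, and let the *excess* $e_\alpha$ be the cost of the itinerary minus $\ell_\alpha$. Summing over the vertices gives
$$\text{cost of the walk}=\ell_0+\sum_\alpha e_\alpha. \tag{1}$$

In a metric instance $e_\alpha\ge0$. Define the distance between requests by $d(i,j)=c_{ij}+c_{\bar i\bar j}$, and apply it to vertices through their labels. The triangle inequality gives $|\ell_i-\ell_j|\le d(i,j)$ and, for a child $\beta$ of a non-root vertex $\alpha$,
$$d(\alpha,\beta)\le \ell_\alpha-\ell_\beta+e_\alpha. \tag{2}$$

## 3 Mathematical Formulation

A *state* is a pair $(u,\bar k)$ with $k\in P_0$ and $u\in\{k\}\cup(D\setminus\{\bar k\})$. It describes a vehicle leaving $u$ with load $k$ on top, where $k=0$ stands for the empty stack. For each state and each $v\in\{\bar k\}\cup(P\setminus\{k\})$, the variable $y^k_{uv}$ indicates that the next node is $v$. Variables with other indices are zero. The variable $z_{kj}$ indicates that $j$ is placed directly on $k$.

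When $v=j\in P$, we call $\mu=(k,u,j)$ a *move*. It has *capacity* $y_\mu=y^k_{uj}$, *origin* $o(\mu)=(u,\bar k)$, and two *branches* $b_1(\mu)=(j,\bar j)$ and $b_2(\mu)=(\bar j,\bar k)$. For each request $i$, a unit flow $g^i$ is sent from $(0,\bar0)$ to $(i,\bar i)$, and the two branches of a move share its capacity. With $[\cdot]$ denoting an indicator, the model is
$$\text{(TSPPDL4)}\qquad \text{Minimize}\quad \sum_{u,v}c_{uv}x_{uv}$$
subject to
$$x_{uv}=\sum_k y^k_{uv}\qquad \forall u,v\in N \tag{3}$$
$$\sum_v y^k_{kv}=1\qquad \forall k\in P_0 \tag{4}$$
$$\sum_u y^k_{uj}=\sum_v y^k_{\bar jv}=z_{kj}\qquad \forall k\in P_0,\ j\in P \tag{5}$$
$$\sum_k z_{kj}=1\qquad \forall j\in P \tag{6}$$
$$\sum_{\mu,t:\,o(\mu)=s}g^i_{\mu t}-\sum_{\mu,t:\,b_t(\mu)=s}g^i_{\mu t}=[s=(0,\bar0)]-[s=(i,\bar i)]\qquad \forall i\in P,\ \text{states } s \tag{7}$$
$$g^i_{\mu1}+g^i_{\mu2}\le y_\mu\quad \forall i\in P,\ \text{moves }\mu,\qquad y,g\ge0 \tag{8}$$
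$$x_{uv}\in\{0,1\}\qquad\forall u,v\in N. \tag{9}$$

It has $O(n^4)$ variables and constraints. We denote by (LP) the relaxation obtained by dropping (9). Constraints (3)–(6) imply the degree equations of a Hamiltonian path from $0$ to $\bar0$. For the arcs entering $\bar k$, this is seen by summing $y^k$ once by tails and once by heads.

A move *enters* a set $T$ of states if its origin is outside $T$ and at least one branch is inside. If $T$ contains some $(i,\bar i)$ with $i\in P$, but not $(0,\bar0)$, then (7) and (8) give
$$\sum_{\mu\text{ enters }T}y_\mu\ge1. \tag{10}$$

A solution of (LP) defines a random tree. For $s=(u,\bar k)$, put $w(s)=\sum_v y^k_{uv}$. Start with a root labelled $0$. A vertex labelled $k$ begins in state $(k,\bar k)$. In state $s=(u,\bar k)$ it chooses $v$ with probability $y^k_{uv}/w(s)$. If $v=\bar k$, it stops. If $v=j\in P$, it receives a new child labelled $j$ and continues in state $(\bar j,\bar k)$. Every child is treated in the same way, and all choices are independent.

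**Proposition 1.** The random tree is finite with probability one. In expectation, each request labels one vertex, there are $z_{kj}$ parent–child pairs labelled $(k,j)$, and the walk uses arc $(u,v)$ exactly $x_{uv}$ times.

**Proof.** Let $T_0$ be the set of states that cannot be reached from $(0,\bar0)$ through moves of positive capacity. Fix $j\in P$. A positive move entering $T_0\cup\{(j,\bar j)\}$ has a reachable origin and is of the form $(k,u,j)$. By (10) these moves have total capacity at least one, which by (5) and (6) is the capacity of all moves $(k,u,j)$. Hence every positive move has a reachable origin.

By (4)–(6), for $s\ne(0,\bar0)$ the number $w(s)$ is the total capacity of the moves having $s$ as a branch. In particular, all states with $w(s)>0$ are reachable. On these states, the expected numbers $m(s)$ of visits form the least nonnegative solution of
$$m(s)=[s=(0,\bar0)]+\sum_{\mu,t:\ b_t(\mu)=s,\ y_\mu>0} y_\mu\,\frac{m(o(\mu))}{w(o(\mu))}.$$
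Since $w$ is a solution, $m\le w$. At a state other than $(0,\bar0)$, the ratio $m/w$ is an average of its values at the origins appearing in this sum. Its minimum therefore propagates backwards to $(0,\bar0)$, where the ratio is one. Thus $m=w$, and the choice $(k,u,v)$ is made $y^k_{uv}$ times in expectation. All the claims follow. □

**Proposition 2.** A vector $x$ extends to a solution of (3)–(9) if and only if it is the incidence vector of a route.

**Proof.** Given a route, set $y$ and $z$ according to their meaning. Send $g^i$ along the moves of the route, starting at $(0,\bar0)$. At move $(k,u,j)$, take the first branch if $i$ is $j$ or a descendant of $j$, and the second otherwise. This path reaches $(i,\bar i)$.

Conversely, let $x$ be binary. The walk of the random tree uses only arcs with $x_{uv}=1$, and at most one of them leaves each node. The walk is therefore deterministic. By Proposition 1 it serves each request once and has incidence vector $x$. It is properly nested by construction. □

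## 4 Valid Inequalities

We recall the inequalities of [9], compare them with (LP), and then determine their worst-case strength.

### 4.1 Known inequalities

The main model of [9] consists of the degree equations and the subtour, precedence and LIFO constraints
$$x(S)\le|S|-1\qquad \emptyset\neq S\subseteq P\cup D, \tag{11}$$
$$x(S)\le|S|-2\qquad i\in P,\quad 0,\bar i\in S,\quad i,\bar0\notin S, \tag{12}$$
$$x(i,S)+x(S)+x(S,\bar i)\le|S|. \tag{13}$$
In (13), $i\in P$ and the set $S\subseteq(P\cup D)\setminus\{i,\bar i\}$ contains exactly one node of some request.

Given the degree equations, the *incompatible predecessor and successor inequalities* for distinct $i,j\in P$ read
$$x_{ij}\le x\bigl(\bar j,\{\bar i\}\cup(P\setminus\{i\})\bigr),\qquad x_{\bar i\bar j}\le x\bigl(\{j\}\cup(D\setminus\{\bar j\}),i\bigr). \tag{14}$$
The *hamburger inequalities* are
$$x_{ij}+x_{\bar i\bar j}+x_{\bar ji}+x_{\bar ij}\le1 \tag{15}$$
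and, for distinct requests $i_1,\ldots,i_p$ with $p\ge3$ and indices modulo $p$,
$$\sum_{h=1}^p\Bigl(x_{\bar i_{h+1}i_h}+x_{\bar i_h\bar i_{h+1}}+\sum_{l\ne h,h+1}x_{i_li_h}\Bigr)\le p-1, \tag{16}$$
$$\sum_{h=1}^p\Bigl(x_{\bar i_hi_{h-1}}+x_{i_{h-1}i_h}+\sum_{l\ne h-1,h}x_{\bar i_h\bar i_l}\Bigr)\le p-1. \tag{17}$$
Finally, take a path $(u_1,\ldots,u_p)$ from $i$ to $j$ avoiding $\bar i$, and a path $(v_1,\ldots,v_{p'})$ from $\bar i$ to $\bar j$. The lifted *incompatible path inequality* is
$$\sum_{h<l}x_{u_hu_l}+\sum_{h<l}x_{v_hv_l}\le p+p'-3. \tag{18}$$

The degree equations and (11) give $x(N)=|N|-1$ and $x(S)\le|S|-1$ for every nonempty $S\subseteq N$. Ignoring directions, these conditions and $x\geq 0$ describe the spanning tree polytope [12]. In a metric instance, some spanning tree of $N$ therefore costs at most $c\cdot x$. It follows that every distance is at most $c\cdot x$, and that some walk from $0$ to $\bar0$ through all nodes costs at most $2\,c\cdot x$. We call this walk the *backbone*.

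### 4.2 Inequalities implied by the new formulation

**Theorem 1.** Every solution of (LP) satisfies (11)–(17). It also satisfies, for $i$ and $S$ as in (13),
$$x_{i\bar i}+x(i,S)+x(S)+x(S,\bar i)\le|S|, \tag{19}$$
and, for every nonempty $C\subseteq P$,
$$\sum_{k,j\in C}z_{kj}+\sum_{k\in P_0\setminus C}\ \sum_{i,j\in C}y^k_{\bar ij}\le|C|-1. \tag{20}$$

**Proof.** Let $U,V\subseteq N$ with $\bar0\notin V$, and put $a(u,v)=[u\notin U,\ v\in V]$. For $\mu=(k,u,j)$ define
$$\varepsilon_\mu=a(u,j)+a(j,\bar j)+a(\bar j,\bar k)-a(u,\bar k).$$
Compute $\sum_s w(s)a(s)$ once from the definition of $w(s)$ and once from the moves having $s$ as a branch. Since $a(0,\bar0)=0$, this gives
$$x(N\setminus U,V)=\sum_\mu y_\mu\varepsilon_\mu.$$
By (10), the left-hand side is at least one provided that $\varepsilon\ge0$ and that $\varepsilon_\mu\ge1$ on the moves entering a suitable set $T$.

First take $U=V=S$. Then $\varepsilon_\mu$ is the number of ascents from 0 to 1 in the sequence
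$$[u\in U],\ [j\in S],\ [\bar j\in S],\ [\bar k\in V],$$
reduced by one if the sequence starts with 0 and ends with 1. Hence $\varepsilon_\mu\ge0$, and $\varepsilon_\mu\ge1$ if the sequence is nonconstant with equal ends. For (11), let $T$ consist of the states with at least one node in $S$. For (12), let $T$ consist of the states with $a=1$. In both cases $x(N\setminus S,S)\ge1$, and the degree equations give the result.

For (19), take $U=S\cup\{i\}$ and $V=S\cup\{\bar i\}$. Let $T$ consist of the states $(u,\bar k)$ for which exactly one of $u\in U$ and $\bar k\in V$ holds. It contains the state of a request split by $S$, and it does not contain $(0,\bar0)$. For moves with $j\ne i$, the description by ascents still holds, and a move entering $T$ has a nonconstant sequence with equal ends. For $j=i$ we have $\varepsilon_\mu=[u\in U,\ \bar k\in V]$, and this equals one if $\mu$ enters $T$. Thus $x(U,V)\le|V|-1$, which is (19) and implies (13).

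By (5), $x_{ij}=y^i_{ij}\le\sum_v y^i_{\bar jv}$ and $x_{\bar i\bar j}=y^j_{\bar i\bar j}\le\sum_u y^j_{ui}$. These inequalities imply (14).

Next, let $\bar C$ be the set of deliveries of $C$, and let $T$ consist of the states $(u,\bar k)$ with $k\in C$ or $u\in\bar C$. The moves entering $T$ have total capacity $|C|$ minus the left-hand side of (20). Hence (10) gives (20).

That left-hand side is the sum of all $y^k_{uj}$ with $j\in C$ such that $k\in C$ or $u\in\bar C$. In (16), substitute
$$x_{\bar i_{h+1}i_h}=\sum_{k\ne i_{h+1}}y^k_{\bar i_{h+1}i_h},\qquad x_{\bar i_h\bar i_{h+1}}\le\sum_u y^{i_{h+1}}_{ui_h},\qquad x_{i_li_h}=y^{i_l}_{i_li_h}.$$
Every resulting variable belongs to this sum for $C=\{i_1,\ldots,i_p\}$, and none occurs twice. This proves (16), and the same substitutions with $C=\{i,j\}$ prove (15).

By (5), the left-hand side of (20) is also the sum of all $y^k_{\bar iv}$ with $i\in C$ such that $k\in C$ or $v\in C$. Inequality (17) follows in the same way from
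$$x_{\bar i_hi_{h-1}}=\sum_{k\ne i_{h-1}}y^k_{\bar i_hi_{h-1}},\qquad x_{i_{h-1}i_h}\le\sum_v y^{i_{h-1}}_{\bar i_hv},\qquad x_{\bar i_h\bar i_l}=y^{i_l}_{\bar i_h\bar i_l}.\qquad\square$$

### 4.3 The worst case of the known inequalities

The other two models of [9] use load variables, with unit demands and capacity $n$ in the uncapacitated case. Their linearized constraints hold for every TSPPD route, except for one family in each model. That family says that the load on leaving $\bar i$ equals the load on reaching $i$.

Let (R) be the linear program containing these load constraints, inequalities (11)–(18), the equations $x_{i\bar j}=0$ for distinct $i,j\in P$, and all linear inequalities valid for the TSPPD. It includes all the inequalities proposed in [9].

**Theorem 2.** On metric instances, (R) has integrality gap $O(\sqrt n)$. For $n=m^2$ with $m\ge5$, there is a metric instance with $\rho=1$ on which its gap is at least $\sqrt n/12$.

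**Proof.** Let $x$ be feasible. The positions of $i$ and $\bar i$ along the backbone define a point in a square of side $2\,c\cdot x$. Sweeping the square in $\lceil\sqrt n\rceil$ strips gives a path through these points of rectilinear length $O(\sqrt n\;c\cdot x)$. Picking up in this order and delivering in reverse proves the upper bound.

For the lower bound, take a depot, $m$ pickup locations and $m$ delivery locations, all at mutual distance one. Create one request for each pair of a pickup and a delivery location. A route of cost $t$ consists of $t+1$ stays at locations. Join two stays if a request is loaded in one and unloaded in the other. The resulting graph is simple, and it is outerplanar by the LIFO rule. Hence $n\le2(t+1)-3$, so $t\ge n/2$.

We now define two random TSPPD routes. In the first, the pickup locations are visited in uniformly random order, and the pickups at each location are also randomly ordered. The deliveries follow in the same manner, conditioned on starting with the last load picked up. That load is uniformly distributed, so the delivery order has the unconditioned distribution. This route costs $2m+1$. The second route serves the requests one at a time in random order and costs $2n+1$.

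Choose the second route with probability $\eta=2/m$ and the first otherwise. Let $x$ and the load variables be the resulting expectations. Then $c\cdot x=6m-3$, and for distinct requests
$$x_{ij}=x_{ji}\le\frac{1-\eta}m,\qquad x_{\bar i\bar j}\le\frac{1-\eta}m,\qquad x_{\bar ij}=\frac\eta n,\qquad x_{i\bar j}=0.$$
Moreover, every arc has value at most $\eta+1/n<1/2$.

All constraints valid for the TSPPD hold by convexity. The remaining load equations hold because the two expected loads are both $(n-1)/2$ in the first route and both zero in the second.

For (13), symmetry gives $x(i,S)\le x(S,i)$, and $x(S,i)+x(S)+x(S,\bar i)\le|S|$ by the degree equations. In (14), the right-hand sides are at least $(n-2)\eta/n\ge1/m$. The left-hand side of (15) is at most $2/m$.

In (16) and (17), the inner sums total at most $(1-\eta)(p-1)$, since only the first route uses these arcs. The other terms contribute at most $p/m=p\eta/2\le\eta(p-1)$.

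In the first sum of (18), node $u_{p-1}$ contributes at most $1/2$ and each earlier node at most one. The second sum is bounded likewise, so (18) holds. Thus $x$ is feasible for (R), and the gap is at least $(n/2)/(6m)=\sqrt n/12$. □

## 5 Rounding Algorithm

Throughout this section the instance is metric. Fix a solution of (LP) of value $L$, and put $r=\min\{n,\rho\}$. By (1) and Proposition 1, the random tree satisfies $\ell_0+\mathbb E\sum_\alpha e_\alpha=L$. By (6) and (20),
$$\sum_{k\in P_0\setminus C}\ \sum_{j\in C}z_{kj}\ge1\qquad\text{for all nonempty } C\subseteq P. \tag{21}$$

A request may occur in the tree rarely but many times at once, so we do not sample whole trees. We cut the tree into pieces, sample the pieces independently, and attach the missed requests by a forest.

### 5.1 Cutting the tree into pieces

We partition the non-root vertices into subtrees called *pieces*. The highest vertex of a piece is its *top*. Every child of the root is a top.

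Let $\tau$ be a top with label $a$, and put $f(v)=c_{av}$. Each vertex $\alpha$ of its piece, with label $k$, will have an interval $W_\alpha\subseteq(f(k),f(\bar k)]$, called its *window*. Start with $W_\tau=(0,\ell_a]$.

If $\alpha$ is in the piece and has itinerary $v_0,\ldots,v_p$, put $f_s=\max\{f(v_0),\ldots,f(v_s)\}$. Give step $(v_{s-1},v_s)$ the window $W_\alpha\cap(f_{s-1},f_s]$. These windows partition $W_\alpha$. Each lies in $(f(v_{s-1}),f(v_s)]$, so its length is at most the cost of its step.

A child $\beta$ of $\alpha$ joins the piece, with the window of its step, if that window has length at least $\frac23\ell_\beta$. Otherwise $\beta$ becomes the top of a new piece. Thus every non-root vertex satisfies
$$\tfrac23\ell_\alpha\le|W_\alpha|\le\ell_\alpha. \tag{22}$$
Within a piece, windows are nested along each branch. Two vertices of a piece have disjoint windows if neither is an ancestor of the other.

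The *circuit* of a piece serves its vertices in depth-first order, from $a$ to $\bar a$, and then returns to $a$.

**Proposition 3.** The expected total length of the tops is at most $3L$. The expected total cost of the circuits is at most $7L$.

**Proof.** Consider a piece with top $\tau$ and total excess $e$. Expand the itineraries of its vertices recursively, keeping each child outside the piece as a single step. The steps obtained cost $\ell_\tau+e$ in total, and their windows partition $W_\tau$. The differences between cost and window length are therefore nonnegative and sum to $e$. For a child $\beta$ outside the piece, the difference exceeds $\ell_\beta/3$. Such children consequently have total length at most $3e$.

The children of the root have total length at most $\ell_0$ plus the excess of the root. Hence all tops together have length at most $3(\ell_0+\sum_\alpha e_\alpha)$. Finally, the circuit of a piece costs at most $2\ell_\tau+e$. Taking expectations proves both claims. □

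An edge from $\alpha$ to a child $\beta$ in the same piece is *heavy* if $|W_\beta|>|W_\alpha|/2$. A vertex has at most one heavy edge to a child. The heavy edges thus partition each piece into *heavy paths*, some of which may be single vertices.

### 5.2 Attaching requests by a forest

Let $G^*$ be the complete graph on $P\cup\{*\}$ in which $\{i,j\}$ has length $d(i,j)$ and $\{*,i\}$ has length $\ell_i$. For $R\subseteq P$, let $F(R)$ be the length of a minimum spanning tree of $G^*$ after $R\cup\{*\}$ has been contracted.

**Proposition 4.** Given circuits of total cost $t$ that serve the requests in $R$, one can construct in polynomial time a route of cost at most $2L+t+2F(R)$.

**Proof.** Start with the backbone, performing no operations, and insert each circuit at a visit to its initial node. Then process the spanning tree outwards from $R\cup\{*\}$.

For an edge $\{*,j\}$, insert a round trip from $j$ that serves request $j$, at cost $2\ell_j$. For an edge $\{k,j\}$ with $k$ already served, make a round trip to pick up $j$ just after a pickup of $k$. Make another to deliver $j$ just before the matching delivery of $k$. Together they cost $2d(k,j)$.

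These insertions preserve proper nesting. Keep one matched pair of operations for each request and shortcut all other intermediate visits. □

**Proposition 5.** $F(\emptyset)\le9(3+\log_2r)L$.

**Proof.** Put $\omega_{0j}=\ell_j$ and $\omega_{kj}=\min\{\ell_j,d(k,j)\}$ for $k\in P$. By Edmonds' theorem [11], if $z\ge0$ satisfies (21), then some spanning arborescence of $P_0$ rooted at $0$ has weight at most $\omega\cdot z$. Replace each of its arcs $(k,j)$ by the edge $\{*,j\}$ or $\{k,j\}$ of length $\omega_{kj}$. This shows that $F(\emptyset)\le\omega\cdot z$.

By Proposition 1, $\omega\cdot z$ is the expected weight of the edges of the random tree. Bound the weight of the edge entering $\beta$ by (2) if the edge is heavy, and by $\ell_\beta$ otherwise. Telescoping along the heavy paths gives
$$F(\emptyset)\le L+2\,\mathbb E\sum_{\beta\text{ first on a heavy path}}\ell_\beta.$$

The *rank* of such a first vertex is the number of non-heavy edges between it and its top $\tau$. First vertices of equal rank in one piece have disjoint windows. By (22) their lengths total at most $\frac32\ell_\tau$. By Proposition 3, the ranks up to $1+\log_2r$ therefore contribute at most $\frac92(2+\log_2r)L$ to the expectation.

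Each non-heavy edge at least halves the window. A first vertex of larger rank thus has length at most $\frac3{4r}\max_{i\in P}\ell_i$. This forces its length to be zero if $r=\rho$, and at most $L/n$ if $r=n$. There are $n$ non-root vertices in expectation, so the larger ranks contribute at most $L$. Hence $F(\emptyset)\le(21+9\log_2r)L$. □

### 5.3 Grouping rarely visited requests

For $C\subseteq P$, let $\theta(C)$ be the expected number of pieces containing a label from $C$. This function is monotone. Moreover $\theta(P)\ge1$, by (21) and because the children of the root are tops.

**Proposition 6.** There is a spanning subgraph of $G^*$ of length at most $8L$ in which every component $C$ not containing $*$ satisfies $\theta(C)\ge1/2$.

**Proof.** Run Kruskal's algorithm on $(P,d)$. A *cluster* is a set that is a component at some stage. For a cluster $C$, let $\mathrm{mst}(C)$ be the length of the selected edges inside $C$. For $C\ne P$, let $t(C)$ be the length of the edge that merges $C$ with another cluster. Call $C$ *active* if
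$$\theta(C)<\tfrac12\qquad\text{and}\qquad 3\,\mathrm{mst}(C)<\min_{i\in C}\ell_i.$$
Subclusters of active clusters are active, and $P$ is not active. For each maximal active cluster $M$, put $X_M=\mathrm{mst}(M)+t(M)$. Steps 1 to 3 show that $\sum_MX_M\le2L$.

*Step 1: in any piece, the vertices with labels in $M$ lie on one heavy path.* Take two such vertices, with labels $i$ and $j$, where $\ell_i\le\ell_j$. Their windows lie in $(f(i)-c_{ij},\,f(\bar i)+c_{\bar i\bar j}]$. This interval has length at most
$$\ell_i+d(i,j)\le\ell_i+\mathrm{mst}(M)<\tfrac43\ell_i.$$
By (22), each window occupies more than half of it. The windows therefore intersect, so one vertex is an ancestor of the other. The window of the descendant is more than half as long as that of the ancestor, so every edge between them is heavy.

*Step 2: a bound for heavy edges.* Let $m_\alpha$ be the least length of a vertex on the heavy path of $\alpha$, from its start down to $\alpha$. For a heavy edge $(\alpha,\beta)$, put
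$$b_\beta=(\ell_\alpha-m_\alpha)-(\ell_\beta-m_\beta)+e_\alpha,$$
and put $b_\beta=0$ for the first vertex of a heavy path. Inequality (2) becomes
$$d(\alpha,\beta)\le(m_\alpha-m_\beta)+b_\beta. \tag{23}$$
If $m_\beta=\ell_\beta$, then $b_\beta\ge0$ by its definition. Otherwise $m_\beta=m_\alpha$, and $b_\beta\ge0$ by (23). Telescoping along each heavy path gives $\sum_\beta b_\beta\le\sum_\alpha e_\alpha$, so $\mathbb E\sum_\beta b_\beta\le L$.

*Step 3: the bound on $X_M$.* For $0\le t<t(M)$, the set $M$ is a union of components of the graph $\{\{i,j\}:d(i,j)\le t\}$. Their number is one plus the number of selected edges in $M$ longer than $t$. Its integral over $[0,t(M))$ is therefore $X_M$.

By (21) and Proposition 1, each of these components is entered, in expectation, by at least one edge of the random tree. An edge $(\alpha,\beta)$ with $\alpha$ different from the root can enter a component only if $t<d(\alpha,\beta)$. Setting $d(\alpha,\beta)=\infty$ when $\alpha$ is the root, we obtain
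$$X_M\le\mathbb E\sum_{\substack{(\alpha,\beta):\\ \beta\text{ labelled in }M}}\min\{t(M),d(\alpha,\beta)\}.$$

Consider a piece containing labels from $M$. Bound the term of its first such vertex by $t(M)$. By Step 1, the later ones are entered by heavy edges, and we bound their terms by (23).

For these later vertices, the nonempty intervals $(m_\beta,m_\alpha]$ are disjoint. Each has lower end $m_\beta=\ell_\beta\ge\min_{i\in M}\ell_i$. Each has upper end at most $\max_{i\in M}\ell_i$, because a label from $M$ has already occurred on the path. Their total length is thus at most $\max_{i\in M}\ell_i-\min_{i\in M}\ell_i\le\mathrm{mst}(M)$. Consequently
$$X_M\le\theta(M)X_M+\mathbb E\sum_{\beta\text{ labelled in }M}b_\beta.$$
The sets $M$ are disjoint and $\theta(M)<1/2$. Step 2 now gives $\sum_MX_M\le2L$.

*Step 4: the subgraph.* Keep each selected edge that merges two clusters of which at least one is active. Such an edge lies inside a maximal active cluster or is the merging edge of one. The kept edges therefore have length at most $2L$.

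Call a minimal inactive cluster a *core*. Cores are disjoint, and all selected edges inside them are kept. By induction on the merges, every request of an inactive cluster is joined to a core by kept edges. In particular this holds for every request of $P$.

A core $Z$ with $\theta(Z)<1/2$ contains a request $i$ with $\ell_i\le3\,\mathrm{mst}(Z)$. For each such core, add the edge $\{*,i\}$. The added edges have length at most $6L$. Every component not containing $*$ now contains a core with $\theta\ge1/2$. □

### 5.4 The algorithm and its guarantee

Let $\lambda_a$ be the expected number of tops labelled $a$. By Proposition 1, $\lambda_a\le1$. The algorithm is as follows.

1. Solve (LP), compute the numbers $\lambda_a$, and set $K=\lceil2\ln(3+\log_2r)\rceil$.
2. In each of $K$ rounds and for each $a\in P$, independently with probability $\lambda_a$, generate a random piece with top labelled $a$.
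3. Apply Proposition 4 to the circuits of the generated pieces.

**Theorem 3.** On a metric instance for which (LP) has optimal value $L$, the algorithm runs in expected polynomial time and returns a route of expected cost at most
$$\Bigl(43+14\ln\bigl(3+\log_2\min\{n,\rho\}\bigr)\Bigr)L.$$
In particular, this factor bounds the integrality gap of (TSPPDL4) on metric instances.

**Proof.** Whether a vertex is a top depends only on the itineraries of its proper ancestors. Its piece depends only on its own subtree, whose distribution is determined by its label. Hence the sum of any nonnegative function over the pieces has the same expectation in one round as in the random tree. By Proposition 3, the generated circuits cost at most $7KL$ in expectation.

Let $R$ be the set of requests they serve. Let $p_a(C)$ be the probability that a piece with top labelled $a$ contains a label from $C$. Then $\theta(C)=\sum_a\lambda_ap_a(C)$, and
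$$\Pr(R\cap C=\emptyset)=\prod_a\bigl(1-\lambda_ap_a(C)\bigr)^K\le\exp(-K\theta(C)).$$

Contract the components of the subgraph in Proposition 6. The contracted graph has a spanning tree of length at most $F(\emptyset)$, which we root at the component of $*$. Add to the subgraph the parent edge of each non-root component that misses $R$. Every request is then connected to $R\cup\{*\}$. By Proposition 5,
$$\mathbb E\,F(R)\le8L+\exp(-K/2)\,F(\emptyset)\le17L.$$
By Proposition 4, the route has expected cost at most $(36+7K)L$, which gives the stated bound.

It remains to bound the running time. Give each visit to a state in the generating process a *type*. The type records the state and, for a non-root vertex, the label $a$ of its top, whether it is that top, its window, and the current maximum $f_s$. The endpoints of a nonempty window and the maximum are among the numbers $c_{av}$, so there are polynomially many types.

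The type of a visit determines the distribution of the types that it produces. The process has finite expected size, so its mean matrix $A$, restricted to reachable types, has a convergent series $\sum_sA^s$. Inverting $I-A$ gives the expected number of visits of each type, and hence each $\lambda_a$. Finally, a round makes $O(n)$ random choices in expectation by Proposition 1. □

On the instances of Theorem 2, where (R) has gap at least $\sqrt n/12$, the gap of (TSPPDL4) is therefore less than 59 for every $n$.

## 6 Limits of Polynomial-Time Methods

We now show that the dependence on $\rho$ in Theorem 3 is best possible under a standard complexity assumption.

A *label cover* instance consists of a bipartite multigraph $(U\cup V,E)$ without isolated vertices, an alphabet $\Sigma$, and a possibly partial map $\varphi_\xi:\Sigma\to\Sigma$ for each edge $\xi$. A labelling $\sigma$ satisfies $\xi=(u,v)$ if $\varphi_\xi(\sigma(u))=\sigma(v)$.

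We use the following theorem of Moshkovitz and Raz [20]. For $\delta>0$, possibly depending on $\nu$, a 3SAT formula of size $\nu$ can be reduced to a label cover instance with $|\Sigma|\le\exp(\mathrm{poly}(1/\delta))$, in time polynomial in $\nu$ and this bound. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\delta$ of them.

### 6.1 The construction

In this section $K$ is a sufficiently large integer. Apply the reduction with $\delta=1/(16K^2)$, and put
$$q=|\Sigma|,\qquad\gamma=2^{-4K-3},\qquad h=K/\gamma,\qquad m=h^4,$$
$$\Gamma=12hm^h+2,\qquad\Delta=2qm,\qquad B=2^{q+1}|E|\Delta^{2\Gamma}.$$
Note that $\ln q$ is at most polynomial in $K$, whereas $h$ is exponential in $K$.

For $s=0,\ldots,h$, create a *level* $R_s$ of $Bm^s$ requests, and put $\ell_a=m^{-s}$ for $a\in R_s$. Each level has total length $B$. Partition $R_s$ into sets $R_s(w)$, $w\in U\cup V$, of sizes $|R_s|\deg(w)/(2|E|)$. Every request $a$ of level $s<h$ owns one *list* $(a,\sigma)$ for each $\sigma\in\Sigma$.

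Assign to each $b\in R_{s+1}$ a pair $(\xi,Y)$ with $\xi=(u,v)\in E$ and $Y\subseteq\Sigma$, using all pairs equally often. Give $b$ a *slot* $(u,\sigma)$ for each $\sigma$ with $\varphi_\xi(\sigma)\in Y$, and a slot $(v,\sigma)$ for each $\sigma\notin Y$. Independently, each slot $(w,\sigma)$ chooses a uniformly random $a\in R_s(w)$ and places $b$ in the list $(a,\sigma)$. The size of a list is binomial with mean at most $m$.

Let $H$ be the multigraph on the requests with an edge $\{a,b\}$ for each such placement. *Cancel* all placements in lists of size greater than $(1+1/h)m$, and all placements on cycles of $H$ of length at most $\Gamma$. Two parallel edges count as a cycle.

**Proposition 7.** With probability at least $4/5$, both of the following hold.

a) At most $B$ placements are cancelled.

b) For each $s<h$ and each family of at most $K|R_s|$ lists owned by $R_s$, at least $\gamma|R_{s+1}|$ requests of $R_{s+1}$ belong to none of these lists.

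**Proof.** There are at most $2Bm^h$ requests, each with at most $2q$ slots. By Chernoff's bound, a given slot falls in an oversized list with probability at most $\exp(-m/(3h^2))$. The expected number of such slots is at most $4qm^h\exp(-h^2/3)B$.

Weight each possible edge of $H$ by its probability, which is at most $2|E|/B$. Every request has weighted degree at most $2q+qm\le\Delta$, and two requests are joined by at most $q$ possible edges. Choosing a path and then a closing edge shows that the expected number of cycles of length $t$ is at most
$$2Bm^h\Delta^{t-1}\cdot\frac{2q|E|}B.$$
The expected number of placements on short cycles is thus at most $4q|E|m^h\Gamma\Delta^\Gamma$. Both expectations, divided by $B$, tend to zero as $K$ grows. By Markov's inequality, a) holds with probability at least $9/10$.

It suffices to prove b) before cancellation. Fix a family of lists. Let $p_{w\sigma}$ be the fraction of the requests $a\in R_s(w)$ for which $(a,\sigma)$ is in the family. Form auxiliary random sets $\Lambda_w\subseteq\Sigma$ by including each $\sigma$ independently with probability $p_{w\sigma}$. A request with pair $(\xi,Y)$ avoids the family with probability
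$$\Pr\bigl(\varphi_\xi(\Lambda_u)\cap Y=\emptyset\ \text{ and }\ \Lambda_v\subseteq Y\bigr). \tag{24}$$

For a uniformly random edge $\xi=(u,v)$, we have $\mathbb E(|\Lambda_u|+|\Lambda_v|)\le2K$. Hence $|\Lambda_u|+|\Lambda_v|\le4K$ with probability at least $1/2$. If this holds and $\varphi_\xi(\Lambda_u)$ meets $\Lambda_v$, then labels drawn uniformly from the sets $\Lambda_w$ satisfy $\xi$ with probability at least $1/(4K^2)$. We state the consequence for the case in which it is used: *when the formula is unsatisfiable*, this joint event has probability at most $4K^2\delta=1/4$. **Part b) is asserted under this hypothesis only; part a) holds for every formula.**

With probability at least $1/4$, the sets $\varphi_\xi(\Lambda_u)$ and $\Lambda_v$ are then disjoint and have at most $4K$ elements together. The average of (24) over all pairs $(\xi,Y)$ is therefore at least $2^{-4K}/4=2\gamma$.

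Different requests make independent choices. By Chernoff's bound, the family violates b) with probability at most $\exp(-\gamma m|R_s|/4)$. There are at most $(3q)^{K|R_s|}$ families, and $\gamma m=Kh^3$. A union bound over families and levels shows that b) holds with probability at least $9/10$. □

From now on, the lists and $H$ are taken after cancellation. We build a graph on the nodes $a,\bar a$ of the requests. Join $a$ and $\bar a$ by a *request edge* of length $\ell_a$. For each list $b_1,\ldots,b_t$ of $a$, taken in any order, form the *track*
$$a,\ b_1,\ \bar b_1,\ \ldots,\ b_t,\ \bar b_t,\ \bar a.$$
It uses the request edges of the $b_i$ and $t+1$ new edges, called *connectors*. Give these connectors a common length such that the track has length $(1+2/h)\ell_a$. Since $t\le(1+1/h)m$, each has length at least $\ell_a/(3hm)\ge1/(3hm^h)$.

Place both depots at one further vertex, joined to all nodes by edges of length one. The costs are the shortest path distances in this graph.

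### 6.2 The structure of short paths

An *$a$-tree* is a rooted tree of requests, with root $a$, in which the children of each vertex are distinct members of a single list of that vertex.

**Proposition 8.** Let $\pi$ be a simple path between $a$ and $\bar a$ of length $|\pi|<2$. Then $|\pi|\ge\ell_a$. Moreover, there is an $a$-tree whose leaves include all requests whose edges lie on $\pi$, with exceptions of total length at most $2(|\pi|-\ell_a)$.

**Proof.** The path avoids the depot. We use induction on its number of edges. If $\pi$ is the request edge of $a$, take the tree with one vertex.

Otherwise, the first edge from $a$ is a connector on a track of some request $a'$. Let $\Theta$ be the union of the request edge and the tracks of $a'$. These are internally disjoint paths, because $H$ has no parallel edges. Deleting the connectors of $\Theta$ splits $\pi$ into subpaths with both ends in $\Theta$.

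No such subpath joins nodes of different requests $b$ and $b'$. Indeed, it has fewer than $6hm^h$ connectors, and each corresponds to at most two edges of $H$ joining the owner of its track to members of that list. It would thus give a walk from $b$ to $b'$ in $H$ with fewer than $12hm^h$ edges, none of which joins $a'$ to a member of a list of $a'$. Edges of the latter kind connect $b$ to $b'$ in at most two steps. Hence $H$ would contain a cycle of length at most $\Gamma$.

Every nontrivial subpath is therefore a path $\pi_b$ between $b$ and $\bar b$, for a request $b$ of $\Theta$. Replace each $\pi_b$ by the request edge of $b$. This gives a simple path $\pi'$ in $\Theta$, and
$$|\pi|-|\pi'|=\sum_b(|\pi_b|-\ell_b),$$
where each term is nonnegative by induction.

If $a'=a$, then $\pi'$ is a track and $|\pi'|\ge\ell_a$. Attach below $a$ the $b$-trees given by induction. The exceptions have total length at most $2(|\pi|-|\pi'|)\le2(|\pi|-\ell_a)$.

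If $a'\ne a$, then $a$ belongs to a list of $a'$, and $\pi'$ avoids the request edge of $a$. It must contain the request edge of $a'$ or another whole track of $a'$. Thus $|\pi|\ge\ell_{a'}\ge2\ell_a$. Then $|\pi|\le2(|\pi|-\ell_a)$, and the tree with one vertex suffices. □

In particular $c_{a\bar a}=\ell_a$, in agreement with Section 2, and $\rho=m^h$.

### 6.3 The hardness result

**Theorem 4.** There is a constant $\kappa>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the optimal cost of the metric TSPPDL

a) within a factor $\kappa\ln\ln\rho_0$ on instances with $\rho\le\rho_0$, for any sufficiently large fixed $\rho_0$; or

b) within a factor $\kappa\ln\ln\ln n$ on all instances with $n$ sufficiently large.

**Proof.** Suppose first that the formula is satisfiable and that Proposition 7a) holds. Let $\sigma$ satisfy all edges. For $a\in R_s(w)$ with $s<h$, take the members of the list $(a,\sigma(w))$, in track order, as the children of $a$.

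A request with pair $(\xi,Y)$ has exactly one of the slots $(u,\sigma(u))$ and $(v,\sigma(v))$. It therefore receives exactly one parent, unless that placement was cancelled. Make the at most $2B$ requests without a parent children of the root. The itinerary of the root costs at most $6B$. A request $a$ of level $s<h$ has excess at most $2\ell_a/h$, and those of level $h$ have excess zero. By (1), this route costs at most $8B$.

Suppose next that the formula is unsatisfiable and that Proposition 7b) holds. Consider the tree of any route, of cost $t$. We mark some requests as *seeds*, beginning with all children of the root. Since $\ell_0=0$, their total length is at most the excess of the root.

Now take a request $a$. If $e_a\ge\ell_a$, mark all its children; their total length is at most $2e_a$. Otherwise, realize its itinerary as a walk in the graph, using request edges for the steps of the children and shortest paths for the other steps. This walk has length $\ell_a+e_a<2$ and contains a simple path $\pi$ from $a$ to $\bar a$. Take the $a$-tree given by Proposition 8, and mark the children of $a$ in the route that are not among its leaves. Their total length is at most
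$$(\ell_a+e_a-|\pi|)+2(|\pi|-\ell_a)\le2e_a.$$
By (1), the seeds have total length at most $2t$.

Give a one-vertex tree to each request that has not received an $a$-tree. Working upwards in the route, attach the tree of each unmarked request at the corresponding leaf of the tree of its parent. We obtain one $a$-tree for each seed $a$, and these trees together contain every request.

An $a$-tree has at most $(1+1/h)^hm^s\ell_a\le3m^s\ell_a$ vertices at level $s$. Suppose that the seeds have total length less than $KB/3$. The trees then use at most $K|R_s|$ lists owned by $R_s$, for every $s<h$. By Proposition 7b), at least $\gamma|R_{s+1}|$ requests of level $s+1$ belong to none of those lists, and these requests must be seeds. The seeds then have total length at least $h\gamma B=KB$, a contradiction. Hence $t\ge KB/6$.

An approximation within a factor smaller than $K/48$ thus decides satisfiability with bounded error. The instance has $\ln\ln\rho=\Theta(K)$ and
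$$n\le2Bm^h\le|E|\exp(\exp(\exp(O(K)))).$$
For a), take the largest $K$ with $m^h\le\rho_0$. For b), take $K=\lfloor\kappa'\ln\ln\ln\nu\rfloor$ with a sufficiently small constant $\kappa'>0$. In both cases the construction takes time polynomial in $\nu$. □

## 7 Conclusions

Recording the load on top of the stack gives a polynomial-size formulation of the TSPPDL whose relaxation implies the LIFO and hamburger inequalities. On metric instances it lowers the worst-case integrality gap from $\Theta(\sqrt n)$ to $O(\log\log n)$. As a function of $\rho$, its gap is optimal up to a constant factor among polynomial-time relaxations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

As a function of $n$, the upper bound $O(\log\log n)$ and the hardness threshold of order $\log\log\log n$ do not meet. The formulation and Theorem 1 hold for arbitrary costs, but the gap bound uses symmetry and the triangle inequality. The constants have not been optimized, and we have not tested the model computationally.

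## References

[1] L. Alfandari and S. Toulouse. Approximation of the double travelling salesman problem with multiple stacks. arXiv:2010.00138, 2020.

[2] A.M. Alyasiry, M. Forbes, and M. Bulmer. An exact algorithm for the pickup and delivery problem with time windows and last-in-first-out loading. *Transportation Science*, 53:1695–1705, 2019.

[3] M. Andrews. Hardness of buy-at-bulk network design. In *Proceedings of FOCS*, 2004.

[4] E. Benavent, M. Landete, E. Mota, and G. Tirado. The multiple vehicle pickup and delivery problem with LIFO constraints. *European Journal of Operational Research*, 243:752–762, 2015.

[5] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37:653–670, 2007.

[6] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

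[7] F. Carrabs, R. Cerulli, and J.-F. Cordeau. An additive branch-and-bound algorithm for the pickup and delivery traveling salesman problem with LIFO or FIFO loading. *INFOR*, 45:223–238, 2007.

[8] M. Cherkesly, G. Desaulniers, and G. Laporte. Branch-price-and-cut algorithms for the pickup and delivery problem with time windows and last-in-first-out loading. *Transportation Science*, 49:752–766, 2015.

[9] J.-F. Cordeau, M. Iori, G. Laporte, and J.J. Salazar González. A branch-and-cut algorithm for the pickup and delivery traveling salesman problem with LIFO loading. *Networks*, 55:46–59, 2010.

[10] J.-F. Côté, C. Archetti, M.G. Speranza, M. Gendreau, and J.-Y. Potvin. A branch-and-cut algorithm for the pickup and delivery traveling salesman problem with multiple stacks. *Networks*, 60:212–226, 2012.

[11] J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B:233–240, 1967.

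[12] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[13] Z. Friggstad and C. Swamy. Compact, provably-good LPs for orienteering and regret-bounded vehicle routing. In *Proceedings of IPCO*, 2017. arXiv:1708.01335.

[14] M.X. Goemans and D.P. Williamson. Approximating minimum-cost graph problems with spanning tree edges. *Operations Research Letters*, 16:183–189, 1994.

[15] I.L. Gørtz. Hardness of preemptive finite capacity dial-a-ride. In *Proceedings of APPROX*, 2006.

[16] A. Gupta, M. Hajiaghayi, V. Nagarajan, and R. Ravi. Dial a ride from $k$-forest. *ACM Transactions on Algorithms*, 6(2), 2010.

[17] Y. Li, A. Lim, W.-C. Oon, H. Qin, and D. Tu. The tree representation for the pickup and delivery traveling salesman problem with LIFO loading. *European Journal of Operational Research*, 212:482–496, 2011.

[18] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41:960–981, 1994.

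[19] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[20] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29, 2010.

[21] A.H. Pereira and S. Urrutia. Formulations and algorithms for the pickup and delivery traveling salesman problem with multiple stacks. *Computers & Operations Research*, 93:1–14, 2018.

[22] A.H. Sampaio and S. Urrutia. New formulation and branch-and-cut algorithm for the pickup and delivery traveling salesman problem with multiple stacks. *International Transactions in Operational Research*, 24:77–98, 2017.

[23] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[24] J. Zhao and M. Xiao. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021, 2026.
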